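# The Price of Drift in Trading off Rewards and Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive experiment is often expected both to serve its participants and to measure every arm accurately. Erraqabi et al. (2017) merged these goals into a weighted difference of average reward and root mean squared error, and showed how to approach the best static allocation when the arms are i.i.d. We ask what remains of this guarantee when the population changes arbitrarily during the experiment. Each goal alone still admits vanishing regret, but no proper mixture of the two does. We determine the loss exactly. For every weight in $(0,1)$ and every number of arms, the best static allocation can be matched once its variances are multiplied by $9/8$, and no sampling rule and estimator achieve a smaller constant. Our algorithm, RootBalance, attains this constant with an additive term $\widetilde O(n^{-1/4})$, whose exponent is also optimal. Finally, a learner with vanishing regret on i.i.d. arms attains no finite constant under drift.

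## 1 Introduction

We study a multi-armed bandit in which the learner is judged on the reward it collects and on the accuracy of its final estimates of all the arms. Liu et al. (2014) raised this problem for educational games. Erraqabi et al. (2017) gave it a scale-invariant objective $f_w$, which puts weight $w$ on the average reward and weight $1-w$ on the average *root* mean squared error. Their ForcingBalance algorithm approaches the best static allocation when the samples of each arm are i.i.d.

Participants seldom arrive in this way. The first players of a game differ from later ones, and so do the first patients of a trial. The designer still wants the mean of each arm over the whole population, and the best static allocation for that population is still well defined. Can a learner reach its value when the participants arrive in an arbitrary order? If not, how much is lost?

Later work does not answer this question. For stationary arms, Berthet and Perchet (2017) obtain fast rates for strongly convex functions of the pull frequencies, and Lin et al. (2026) attain the oracle rate for a differently normalized version of $f_w$. Simchi-Levi and Wang (2023) and Ma et al. (2026) characterize tradeoffs between regret and precision at the level of rates. Sahu and Wells (2026) do so for smoothly varying arms, with current effects as the target.

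The closest positive results for arbitrary sequences concern online variance reduction and Neyman regret (Borsos et al., 2018; Dai et al., 2023; Noarov et al., 2025; Chen et al., 2025). There the loss is a single variance, which is a sum of convex terms over time, and the best fixed design can be matched. Our error is a sum of square roots of accumulated variances, so it is neither additive nor a convex global cost in the sense of Even-Dar et al. (2009). Non-additive criteria can make the best action in hindsight unattainable (Even-Dar et al., 2006; Mannor et al., 2009), but we know of no such result for rewards and errors.

We make four contributions.

**1)** We extend $f_w$ to drifting arms, scoring the learner by its true error rather than by a function of its pull counts (Sect. 2).

**2)** We introduce RootBalance (Sect. 3). On every sequence of distributions it matches the best static allocation with variances inflated by $9/8$ (Thm. 1).

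**3)** We prove that $9/8$ is optimal among all learners, including those with biased estimators (Thm. 2). No inflation is needed if $w\in\{0,1\}$ or if the overall variances are known (Thm. 3).

**4)** We prove that vanishing regret on i.i.d. arms is incompatible with every finite inflation under drift (Thm. 4).

## 2 Balancing Rewards and Errors under Drift

There are $K\ge2$ arms and a known horizon $n$. An *environment* $\nu=(\nu_{i,t})$ is an arbitrary array of distributions on $[0,1]$, fixed in advance. Point masses are allowed. The outcomes $X_{i,t}\sim\nu_{i,t}$ are independent, with means $\mu_{i,t}$. The environment is *stationary* if $\nu_{i,t}$ does not depend on $t$.

At step $t$ the learner selects $I_t$, possibly at random, and observes $X_t=X_{I_t,t}$. At the end it returns estimates $\hat\mu_i$ of the population means $\mu_i=\frac1n\sum_t\mu_{i,t}$. Its reward, errors and value are
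$$
\rho=\mathbb E\Big[\frac1n\sum_{t=1}^nX_t\Big],\qquad
\varepsilon_i=\sqrt{n\,\mathbb E(\hat\mu_i-\mu_i)^2},\qquad
F=w\rho-\frac{1-w}K\sum_{i=1}^K\varepsilon_i .
$$

The benchmark needs a variance for each arm. Fix an integer $S\ge1$ and let
$$
\sigma_i^2=\min_z\frac1n\sum_{t=1}^n\mathbb E(X_{i,t}-z_t)^2 ,
$$
where $z\in[0,1]^n$ ranges over step sequences with at most $S$ pieces. The integer $S$ does not restrict the environment. A larger $S$ only makes the benchmark harder.

- For $S=1$, $\sigma_i^2$ is the variance of the pooled population $\frac1n\sum_t\nu_{i,t}$.
- If the environment has at most $S$ stationary periods, $\sigma_i^2$ is the time average of the variances. This is the variance that governs the error of evenly spaced pulls.

For $\lambda$ in the simplex $\mathcal D_K$ and a *factor* $\gamma\ge1$, define, with $0/0=0$,
$$
f_w^\gamma(\lambda)=w\sum_{i=1}^K\lambda_i\mu_i-\gamma\,\frac{1-w}K\sum_{i=1}^K\frac{\sigma_i}{\sqrt{\lambda_i}},
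\qquad
R_n^\gamma=\max_{\lambda\in\mathcal D_K}f_w^\gamma(\lambda)-F .
$$
In a stationary environment, $f_w^1$ is the function $f_w$ of Erraqabi et al. (2017), whatever $S$ is. A learner, specified for every horizon, *attains* $\gamma$ if $\limsup_n\sup_\nu R_n^\gamma\le0$ with $K,w,S$ fixed. The critical factor will be
$$
\gamma_\star=\sqrt{9/8}\approx1.0607 .
$$
Since $\gamma_\star\sigma_i/\sqrt{\lambda_i}=\sigma_i/\sqrt{8\lambda_i/9}$, the function $f_w^{\gamma_\star}$ is the value of a static allocation that keeps all its rewards but loses one observation in nine.

## 3 The RootBalance Algorithm

**Why tracking is not enough.** For i.i.d. arms only the final pull counts matter, so a shortage of early pulls can be repaired later. Under drift, late samples say nothing about early participants, and every period must be sampled while it lasts. The right sampling rate, however, depends on the future. Because of the square root, an extra unit of variance costs much if little noise follows and little if much noise follows.

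**A damped bonus.** RootBalance maintains a running estimate of each arm's standard error. It credits a pull with its reward plus a bonus proportional to the resulting increase of that estimate, and passes the sum to an adversarial bandit algorithm. The bonus is *half* of what a gradient step on the current objective would use. Sect. 5 illustrates this choice.

Given a floor $\alpha\in[1/n,1/(2K)]$, let $\overline{\mathcal D}_K=\{p\in\mathcal D_K:\min_ip_i\ge\alpha\}$ and
$$
c=\frac{(1-w)\sqrt n}K,\qquad \eta=\frac{K\alpha}{\sqrt n},\qquad
D(p,q)=\sum_i\Big(\frac{p_i}{q_i}-1-\log\frac{p_i}{q_i}\Big).
$$

> **RootBalance.** Let $p_1$ be uniform and $A_{i,0}=\alpha^{-2}$. For $t=1,\dots,n$:
>
> 1. Compute the forecasts $m_{i,t}$ described below.
> 2. Draw $I_t\sim p_t$, observe $X_t$, and set $Y_t=(X_t-m_{I_t,t})^2$.
> 3. For each arm, set
> $$\Delta_{i,t}=\frac{\mathbb I\{I_t=i\}Y_t}{p_{i,t}^2},\qquad A_{i,t}=A_{i,t-1}+\Delta_{i,t},\qquad u_{i,t}=\frac{\Delta_{i,t}}{2\sqrt{A_{i,t-1}}}.$$
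> 4. Form the gain $g_t=wX_t+\frac c2u_{I_t,t}$ and set $\hat g_{i,t}=\mathbb I\{I_t=i\}g_t/p_{i,t}$.
> 5. Set $p_{t+1}=\arg\max_{p\in\overline{\mathcal D}_K}\{\eta\langle p,\hat g_t\rangle-D(p,p_t)\}$.
>
> Return $\displaystyle\hat\mu_i=\frac1n\sum_{t=1}^n\Big(m_{i,t}+\mathbb I\{I_t=i\}\frac{X_t-m_{i,t}}{p_{i,t}}\Big)$.

Step 5 is mirror descent with the log-barrier (Foster et al., 2016; Wei and Luo, 2018). The output is the augmented inverse-propensity estimator (Robins et al., 1994).

**Forecasts.** We use the fixed-share forecaster of Herbster and Warmuth (1998). Let $\pi$ be the law of a Markov chain on $\{0,1/n,\dots,1\}$ that starts uniformly and, at each step, is redrawn uniformly with probability $1/n$. Put
$$
\ell_{i,t}(x)=\mathbb I\{I_t=i\}\,(X_t-x)^2/p_{i,t}.
$$
Then $m_{i,t}$ is the mean of $z_t$ under weights proportional to $\pi(z)\exp(-\frac\alpha2\sum_{r<t}\ell_{i,r}(z_r))$. The forward recursion computes it in $O(n)$ operations per arm and step. The algorithm does not use $S$.

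## 4 Theoretical Guarantees

All proofs are in the appendices. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and set
$$
V_i=\sum_tp_{i,t}\Delta_{i,t},\qquad Z_i=\sum_t\frac{u_{i,t}}{p_{i,t}} .
$$
The first two lemmas use standard arguments and do not depend on the form of the gain.

**Lemma 1.** *The estimate $\hat\mu_i$ is unbiased, $n\varepsilon_i^2\le\mathbb E\sum_t\Delta_{i,t}$, and*
$$
\|V_i\|_2\le W_i:=n\sigma_i^2+\frac{7S\log n}\alpha .
$$

**Lemma 2.** *For any $\eta>0$ and any gains with $0\le\eta g_t\le1/2$, every $q\in\overline{\mathcal D}_K$ satisfies*
$$
\sum_t\langle q,\hat g_t\rangle\le\sum_tg_t+\frac{K\log n}\eta+\eta\sum_tg_t^2 .
$$

Lemma 2 limits the importance-weighted bonus $Z_i$ that an arm can accumulate. The next lemma turns this into a limit on the arm's error, and it is the source of the constant.

**Lemma 3.** *On every run and for every arm,*
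$$
\sum_tu_{i,t}\le\sqrt{A_{i,n}}\le\frac1\alpha+\Big(\frac98Z_iV_i\Big)^{1/3}.
$$
*Moreover, $u_{i,t}\le1/(2\alpha)$ and $\sum_tu_{i,t}^2\le(\log n)/(2\alpha^2)$.*

The floor has a small cost even when the optimal allocation violates it.

**Lemma 4.** *For $\gamma\le2$, $\ \max_{\overline{\mathcal D}_K}f_w^\gamma\ge\max_{\mathcal D_K}f_w^\gamma-K\alpha(1+\sqrt K)$.*

**Theorem 1.** *For every environment, every $w\in[0,1]$ and every $S\ge1$, RootBalance satisfies*
$$
R_n^{\gamma_\star}\le3K^{3/2}\alpha+\frac{3\big(\log n+\sqrt{S\log n}\big)}{\alpha\sqrt n}.
$$
*If $n\ge\max\{4,16K\log^2n\}$, the choice $\alpha=K^{-3/4}n^{-1/4}\sqrt{\log n}$ gives*
$$
R_n^{\gamma_\star}\le\big(6\sqrt{\log n}+3\sqrt S\big)K^{3/4}n^{-1/4}.
$$

No other learner has a smaller factor.

**Theorem 2.** *Let $K\ge2$, $w\in(0,1)$, $S\ge2$ and $1\le\gamma<\gamma_\star$. Then*
$$
\liminf_{n\to\infty}\ \inf_{\text{learners}}\ \sup_\nu R_n^\gamma>0 .
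$$
*The same holds for $S=1$ whenever $(1-w)/(wK)$ is below a positive threshold depending only on $\gamma$.*

The loss requires both a real tradeoff and uncertainty about the total amount of noise.

**Theorem 3.** *The factor $1$ is attainable (a) if $w\in\{0,1\}$, and (b) for every $w$ if the learner is told $\sigma_1,\dots,\sigma_K$ in advance.*

One might hope for a single learner with factor $1$ on stationary arms and a moderate factor in general. There is none.

**Theorem 4.** *Let $K\ge2$, $w\in(0,1)$ and $S\ge2$. A learner with $\limsup_n\sup_{\nu\text{ stationary}}R_n^1\le0$ attains no finite factor.*

**Remark 1 (dependence on $n$).** For $w\in(0,1)$, the exponent $1/4$ cannot be improved for any constant factor, even on stationary arms (Prop. 1 in App. D). This is consistent with the $\widetilde O(n^{-1/2})$ bound of Erraqabi et al. (2017), whose constants grow as the smallest variance decreases. Thm. 1 needs no lower bound on the variances or on the optimal proportions.

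**Remark 2 (dependence on the problem).** For $S\ge2$, the smallest attainable factor is $1$ at $w\in\{0,1\}$ and $\gamma_\star$ at every other weight, for every $K$. For the pooled benchmark $S=1$, $\gamma_\star$ is the smallest factor valid for all weights. The hard environments are mild: they have one change point and a drift whose size tends to zero.

**Remark 3 (two worlds).** Abbasi-Yadkori et al. (2018) found a conflict between stochastic and adversarial guarantees in best-arm identification. The mechanism of Thm. 4 is closer to the conflict between efficiency and bounded risk studied by Bickel (1984). Efficiency on stationary arms forces the estimate to behave like the empirical mean, and the empirical mean tolerates drift only if the pulls are evenly spread. Evenly spread pulls are too few when the noise ends early.

## 5 An Illustration

The following idealized calculation explains the constants and is not used in the proofs. One inferior arm is noisy until an unknown time $\tau\le1$, after which all arms coincide. In suitable units, sampling it at rate $p(r)$ costs
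$$
L+2\sqrt A,\qquad L=\int_0^\tau p(r)\,dr,\qquad A=\int_0^\tau\frac{dr}{p(r)} .
$$
The best constant rate, with its error multiplied by $\gamma$, costs $3(\gamma\tau)^{2/3}$.

A bonus equal to a fraction $\zeta$ of the gradient balances the reward gap at $p=\sqrt\zeta A^{-1/4}$. This gives $A^{3/4}=3\tau/(4\sqrt\zeta)$ and $L=2\zeta\sqrt A$. The resulting variance inflation is $\gamma^2=(1+\zeta)^3/(6\zeta)$, which is smallest at $\zeta=1/2$.

| Variance inflation $\gamma^2$ | $\tau=1$ | $\tau=0.1$ | $\tau=0.01$ | $\tau\to0$ |
|---|---|---|---|---|
| Stationary optimum, $p\equiv1$ | 1 | 1.46 | 3.43 | $\infty$ |
| Full gradient, $\zeta=1$ | 4/3 | 4/3 | 4/3 | 4/3 |
| Half gradient, $\zeta=1/2$ | 9/8 | 9/8 | 9/8 | 9/8 |

## 6 Conclusions

Arbitrary drift costs the tradeoff between rewards and errors a variance factor of exactly $9/8$. A simple bonus attains it, and protection against drift necessarily gives up optimality on stationary arms.

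Three questions remain open. **1)** What is the full frontier between the factor on stationary arms and the factor under drift? **2)** For $S=1$, what is the optimal factor at a given $w$ and $K$? We determine it only as $w\to1$ or $K\to\infty$. **3)** Is the constant the same when the average error is replaced by the largest one?

## Appendix A. Technical Lemmas

The range of $\alpha$ implies $n\ge2K\ge4$.

**Proof of Lemma 1.** Given the past, the $t$-th summand of $\hat\mu_i$ has mean $\mu_{i,t}$, and its variance is at most the conditional mean of $\Delta_{i,t}$. Orthogonality of martingale differences gives the first two claims.

For the third, note that $V_i=\sum_t\ell_{i,t}(m_{i,t})$. The map $x\mapsto\exp(-\frac\alpha2\ell_{i,t}(x))$ is concave on $[0,1]$, because $\alpha/(2p_{i,t})\le1/2$. By Jensen's inequality, step $t$ multiplies the total weight of the forecaster by at most $\exp(-\frac\alpha2\ell_{i,t}(m_{i,t}))$. Hence every grid sequence $z$ satisfies
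$$
V_i\le\sum_t\ell_{i,t}(z_t)+\frac2\alpha\log\frac1{\pi(z)} .
$$
If $z$ has at most $S$ pieces, then $\pi(z)\ge(n+1)^{-S}n^{-(S-1)}(1-1/n)^{n-1}\ge n^{-3S}$.

A minimizer in the definition of $\sigma_i^2$ equals the average of $\mu_{i,t}$ on each of its pieces. Let $z$ be its rounding to the nearest grid points and put $v_t=\mathbb E(X_{i,t}-z_t)^2$. Then $v:=\sum_tv_t\le n\sigma_i^2+1/(4n)$. Given the past, $\ell_{i,t}(z_t)$ has mean $v_t$ and second moment at most $v_t/\alpha$. Therefore
$$
\Big\|\sum_t\ell_{i,t}(z_t)\Big\|_2\le\sqrt{v^2+v/\alpha}\le v+\frac1{2\alpha}.
$$
Adding $6S(\log n)/\alpha$ gives at most $W_i$. ∎

**Proof of Lemma 2.** The function $D$ is the Bregman divergence of $-\sum_i\log p_i$. The optimality condition for $p_{t+1}$ and the three-point identity give
$$
\eta\langle q-p_t,\hat g_t\rangle\le D(q,p_t)-D(q,p_{t+1})+\big[\eta\langle p_{t+1}-p_t,\hat g_t\rangle-D(p_{t+1},p_t)\big].
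$$
Let $x=\eta g_t\in[0,1/2]$ and $r=p_{I_t,t+1}/p_{I_t,t}$. The bracket is at most
$$
x(r-1)-(r-1-\log r)\le-x-\log(1-x)\le x^2 .
$$
Sum over $t$, using $\langle p_t,\hat g_t\rangle=g_t$ and $D(q,p_1)=-\sum_i\log(Kq_i)\le K\log n$. ∎

**Proof of Lemma 3.** Drop the index $i$ and let $Q_t=A_t-A_0$. Since $\Delta_t\le\alpha^{-2}=A_0$, we have $Q_t\le A_{t-1}$. Thus, whenever $\Delta_t>0$,
$$
u_t\le\frac{\Delta_t}{2\sqrt{Q_t}}\le\sqrt{Q_t}-\sqrt{Q_{t-1}} .
$$
Summing gives the first inequality. By Cauchy–Schwarz,
$$
\sqrt{ZV}\ge\sum_t\sqrt{u_t\Delta_t}=\sum_t\frac{\Delta_t}{\sqrt2\,A_{t-1}^{1/4}}
\ge\int_{A_0}^{A_n}\frac{dx}{\sqrt2\,x^{1/4}}=\frac{A_n^{3/4}-A_0^{3/4}}{\gamma_\star}.
$$
Rearranging and using the subadditivity of $x\mapsto x^{2/3}$ gives the second inequality.

The bound $u_t\le1/(2\alpha)$ follows from $\Delta_t\le A_0\le A_{t-1}$. Finally, $x\le\log_2(1+x)$ on $[0,1]$, so
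$$
\sum_tu_t^2\le\frac1{4\alpha^2}\sum_t\frac{\Delta_t}{A_{t-1}}\le\frac{\log_2(A_n/A_0)}{4\alpha^2}\le\frac{\log_2(n+1)}{4\alpha^2}\le\frac{\log n}{2\alpha^2}.\qquad∎
$$

**Proof of Lemma 4.** Let $\lambda$ maximize $f_w^\gamma$. Since $\sigma_i\le1/2$, comparison with the uniform allocation shows that the error term of $f_w^\gamma(\lambda)$ is at most $w+(1-w)\sqrt K\le\sqrt K$. Replace $\lambda$ by $q=(1-K\alpha)\lambda+\alpha\mathbf 1$. The reward term falls by at most $K\alpha$. The error term is multiplied by at most $(1-K\alpha)^{-1/2}\le1+K\alpha$. ∎

## Appendix B. Proof of Theorem 1

**Sketch of the proof.** Lemma 2 charges the learner for the bonuses it collects and credits it with those the comparator would collect. The charge is at most half of the learner's error bound, while the credit grows as the cube of that bound. Their difference is therefore bounded whatever the error turns out to be. The argument is in the spirit of primal–dual analyses of online allocation with concave returns (Devanur and Jain, 2012).

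**Step 1 (regret on the gains).** By Lemma 3, $\eta g_t\le K\alpha/\sqrt n+1/4\le1/2$ and
$$
\sum_tg_t^2\le2n+\frac{c^2K\log n}{4\alpha^2}.
$$
Since $cK\le\sqrt n$, the last two terms in Lemma 2 sum to at most
$$
\Gamma=\frac{5\sqrt n\log n}{4\alpha}+2K\alpha\sqrt n .
$$
Put $a_i=\sqrt{\mathbb EA_{i,n}}$, so that $\mathbb E\sum_tu_{i,t}\le a_i$. Taking expectations in Lemma 2 gives, for each fixed $q\in\overline{\mathcal D}_K$,
$$
wn\langle q,\mu\rangle+\frac c2\sum_iq_i\,\mathbb EZ_i\le wn\rho+\frac c2\sum_ia_i+\Gamma. \tag{1}
$$

**Step 2 (from bonuses to errors).** Hölder's inequality gives $\mathbb E[(Z_iV_i)^{2/3}]\le(\mathbb EZ_i)^{2/3}(\mathbb EV_i^2)^{1/3}$. Taking $L^2$ norms in Lemma 3 and using Lemma 1,
$$
a_i\le\frac1\alpha+\big(\gamma_\star^2\,W_i\,\mathbb EZ_i\big)^{1/3}.
$$
Apply the AM–GM inequality to $q_i\mathbb EZ_i$ and two copies of $\gamma_\star\sqrt{W_i/q_i}$. This yields
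$$
3a_i-q_i\,\mathbb EZ_i\le\frac3\alpha+2\gamma_\star\sqrt{W_i/q_i}. \tag{2}
$$

**Step 3 (value of the learner).** Lemma 1 gives $nF\ge wn\rho-c\sum_ia_i$. By (1) and (2),
$$
\begin{aligned}
nF&\ge wn\langle q,\mu\rangle-\frac c2\sum_i\big(3a_i-q_i\mathbb EZ_i\big)-\Gamma\\
&\ge wn\langle q,\mu\rangle-c\gamma_\star\sum_i\sqrt{W_i/q_i}-\frac{3cK}{2\alpha}-\Gamma .
\end{aligned}
$$
Since $q_i\ge\alpha$, we have $\sqrt{W_i/q_i}\le\sqrt n\,\sigma_i/\sqrt{q_i}+\sqrt{7S\log n}/\alpha$. Hence
$$
F\ge f_w^{\gamma_\star}(q)-\frac{\gamma_\star\sqrt{7S\log n}+\frac32+\frac54\log n}{\alpha\sqrt n}-\frac{2K\alpha}{\sqrt n}.
$$

**Step 4 (final bound).** Maximize over $q$ and apply Lemma 4. The first bound follows from $\gamma_\star\sqrt7\le3$, $\frac32+\frac54\log n\le3\log n$ and $2+\sqrt K\le3\sqrt K$. The condition on $n$ places the stated $\alpha$ in $[1/n,1/(2K)]$, and substituting it gives the second bound. ∎

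## Appendix C. Proofs of Theorems 2 and 4

### C.1 The hard environments

Fix $s\in(0,1/2]$ and set
$$
\beta=\frac{1-w}{wK},\qquad\kappa=(\beta s)^{2/3},\qquad N=\kappa n,\qquad H=N^{1/4}.
$$
For large $n$, an environment is specified by an *end time* $\tau\in(0,1]$ and numbers $\theta_t\in[0,2H]$.

- For $t\le\tau n$, arm 1 pays $s+1/2$ and arm 2 pays $s(1+\xi_t)$, where $\xi_t\in\{-1,1\}$ has mean $d_t=\theta_t/\sqrt N$.
- For $t>\tau n$, arms 1 and 2 both pay $s$.
- All other arms always pay $0$.

Note that $\max_td_t\to0$. We may assume $\hat\mu_2\in[0,1]$, since clipping only reduces the error. Define the rescaled estimate, target and error
$$
U=\frac{\sqrt N(\hat\mu_2-s)}s,\qquad\psi=\frac1n\sum_{t\le\tau n}\theta_t,\qquad e=\|U-\psi\|_2=\frac{\beta\varepsilon_2}\kappa .
$$
Let $T(r)=N^{-1}\sum_{t\le rn}\mathbb I\{I_t=2\}$ and $L(r)=\mathbb ET(r)$. For given $(\theta_t)_{t\le rn}$, the law of $T(r)$ is the same for all end times $\tau\ge r$.

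**Lemma 5.** *Suppose $\kappa\gamma^{2/3}\tau_0^{-1/3}\le1/2$. Uniformly over learners, end times $\tau\in[\tau_0,1]$ and sequences $(\theta_t)$,*
$$
L(\tau)+2e\le3(\gamma\tau)^{2/3}+\frac{2R_n^\gamma}{w\kappa}+\mathbb I\{S=1\}\frac{\gamma\beta}\kappa+o(1).
$$

*Proof.* Arm 1 has the largest mean at every step, and each pull of arm 2 up to time $\tau n$ loses $1/2-o(1)$. Thus
$$
F/w\le\mu_1-\frac\kappa2\big(L(\tau)+2e\big)+o(1).
$$
Taking $z\equiv s$ shows that $\sigma_2^2\le\tau s^2$. Also $\sigma_1=0$ if $S\ge2$, $\sigma_1\le1/4$ if $S=1$, and $\sigma_i=0$ for $i>2$. Take $\lambda=(1-x,x,0,\dots,0)$ with $x=\kappa\gamma^{2/3}\tau^{-1/3}\le1/2$. Then
$$
\begin{aligned}
f_w^\gamma(\lambda)/w&\ge\mu_1-\frac{\tau x}2-\gamma\beta s\sqrt{\tau/x}-\sqrt2\gamma\beta\sigma_1-o(1)\\
&=\mu_1-\frac{3\kappa}2(\gamma\tau)^{2/3}-\sqrt2\gamma\beta\sigma_1-o(1).
\end{aligned}
$$
Subtracting the two bounds proves the claim. ∎

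To cover biased estimators we integrate the information identity over the parameter, an idea of Hodges and Lehmann (1951).

**Lemma 6.** *Fix $\tau$ and numbers $\phi_t\in[0,1]$, and let $\theta_t=\theta\phi_t$. Define*
$$
M_\theta=\frac1{\sqrt N}\sum_{t\le\tau n:\,I_t=2}\phi_t\frac{\xi_t-d_t}{1-d_t^2},\qquad h(\theta)=\mathbb E_\theta[(U-\psi)M_\theta].
$$
*Then, uniformly in $\theta\in[0,2H]$ and $\tau$,*
$$
\mathbb E_\theta M_\theta^2=\frac{1+o(1)}N\sum_{t\le\tau n}\phi_t^2\,\mathbb P_\theta(I_t=2).
$$
*If $e\le C$ at $\theta=0$ and at $\theta=H$, then*
$$
\Big|\frac1H\int_0^Hh(\theta)\,d\theta-\frac1n\sum_{t\le\tau n}\phi_t\Big|\le\frac{2C}H .
$$

*Proof.* The variable $M_\theta$ is a sum of martingale differences, which gives $\mathbb E_\theta M_\theta=0$ and the second moment. The likelihood ratio with respect to $\theta=0$ is $\prod_{t\le\tau n:\,I_t=2}(1+d_t\xi_t)$. It is a polynomial in $\theta$ with logarithmic derivative $M_\theta$. As $U$ is bounded, $h(\theta)=\frac d{d\theta}\mathbb E_\theta U$. Integrate, and use $|\mathbb E_\theta U-\psi|\le e$ at the two endpoints. ∎

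The last lemma says that no sampling profile suits all end times.

**Lemma 7.** *Let $L$ be nondecreasing and right-continuous on $[0,1]$, with $L(0)=0$ and $L(\tau)\le C\tau^{2/3}$ on $[\tau_0,1]$. Let $J(\tau)=\int_{(0,\tau]}r^{2/3}\,dL(r)$. Then*
$$
\int_{\tau_0}^1\sqrt{J(\tau)}\,\big(C\tau^{2/3}-L(\tau)\big)\frac{d\tau}{\tau^{7/3}}
\le\sqrt2\Big(\frac C3\Big)^{3/2}\log\frac1{\tau_0}+C^{3/2}.
$$

*Proof.* Put $z=\tau^{-4/3}J(\tau)$ and $y=\frac23\tau^{-4/3}\int_0^\tau r^{-1/3}L(r)\,dr$. Integration by parts gives $y+z=\tau^{-2/3}L(\tau)\le C$. The function $y$ is Lipschitz on $[\tau_0,1]$, with $\tau y'=\frac23(z-y)$ almost everywhere. The integral to be bounded is
$$
\int_{\tau_0}^1\sqrt z\,(C-y-z)\,\frac{d\tau}\tau .
$$
The set $\{y=0\}$ is an initial interval on which $z=0$ almost everywhere, so it contributes nothing. For $0<y\le C$, the map $z\mapsto\sqrt z(C-y-z)$ is concave. Its tangent at $z=y$ gives
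$$
\sqrt z(C-y-z)\le\sqrt y(C-2y)+(z-y)\frac{C-4y}{2\sqrt y}=\sqrt y(C-2y)+\tau\frac d{d\tau}\Phi(y),
$$
where $\Phi(y)=\frac32C\sqrt y-2y^{3/2}$. The first term is largest at $y=C/6$, where it equals $\sqrt2(C/3)^{3/2}$. The second term integrates to at most $C^{3/2}$ over any compact subinterval of $\{y>0\}$, because $|\Phi|\le C^{3/2}/2$ on $[0,C]$. Monotone convergence completes the proof. ∎

### C.2 Proof of Theorem 2

**Step 1 (parameters).** Choose $\gamma'\in(\gamma,\gamma_\star)$, and set $C=3\gamma'^{2/3}$ and $\log(1/\tau_0)=4/(\gamma_\star-\gamma')$.

If $S\ge2$, take $s$ small enough for Lemma 5. If $S=1$, take $s=1/2$. Then $\kappa\to0$ and $\beta/\kappa\to0$ as $\beta\to0$. So for small $\beta$, Lemma 5 applies and $\gamma\beta/\kappa<(C-3\gamma^{2/3})\tau_0^{2/3}$.

Suppose the theorem fails. Then some learners have $\sup_\nu R_n^\gamma\le o(1)$ along a subsequence of horizons. For large $n$ in that subsequence, Lemma 5 gives
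$$
L(\tau)+2e\le C\tau^{2/3}\qquad\text{for all }\tau\in[\tau_0,1]\text{ and all }(\theta_t). \tag{3}
$$

**Step 2 (information at each end time).** Use Lemma 6 with $\phi_t=(t/n)^{1/3}$. For a given $\theta$, a single function $L_\theta$ serves all end times, since the pulls up to $\tau n$ do not depend on what happens later. With $J_\theta$ as in Lemma 7, we have $\mathbb E_\theta M_\theta^2=(1+o(1))J_\theta(\tau)$ and $J_\theta\le C$. Cauchy–Schwarz and (3) give, uniformly in $\tau\in[\tau_0,1]$,
$$
\frac34\tau^{4/3}-o(1)\le\frac1H\int_0^H\frac12\sqrt{J_\theta(\tau)}\,\big(C\tau^{2/3}-L_\theta(\tau)\big)\,d\theta .
$$

**Step 3 (averaging over end times).** Multiply by $2\tau^{-7/3}$, integrate over $[\tau_0,1]$, and apply Lemma 7 for each $\theta$. Letting $n\to\infty$,
$$
\frac32\log\frac1{\tau_0}\le\sqrt2\,\gamma'\log\frac1{\tau_0}+3\sqrt3\,\gamma'.
$$
Since $3/2=\sqrt2\gamma_\star$, this says $4\sqrt2\le3\sqrt3\,\gamma'$. But $3\sqrt3\,\gamma_\star<5.52<4\sqrt2$, a contradiction. ∎

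### C.3 Proof of Theorem 4

Suppose the learner also attains a finite factor $\gamma$. Set $C=3\gamma^{2/3}+1$, fix $\tau_0<(6C)^{-6}$, and take $s$ small enough for Lemma 5. Then (3) holds for large $n$.

Consider two environments with the same end time $\tau$ whose parameters $\theta_t$ differ by at most $b$. The divergence between two signs with means $d,d'$ is at most $(d-d')^2/(1-d'^2)$. The chain rule therefore gives, for large $n$,
$$
\mathrm{KL}(\mathbb P,\mathbb P')\le2b^2\,\mathbb ET(\tau)\le2b^2C. \tag{4}
$$
Every event $B$ satisfies $\mathbb P(B)\log(1/\mathbb P'(B))\le\mathrm{KL}(\mathbb P,\mathbb P')+\log2$. So for fixed $b$, convergence in probability transfers from either environment to the other.

**Step 1 (the estimate is linear).** Let $\mathbb P_\theta$ denote the stationary environment with end time $1$ and $\theta_t\equiv\theta$. Lemma 5 with factor $1$ gives $L(1)+2e\le3+o(1)$, uniformly in $\theta$. Apply Lemma 6 with $\phi_t\equiv1$. By Cauchy–Schwarz and AM–GM,
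$$
|h(\theta)|\le(1+o(1))\,e\sqrt{L(1)}\le(1+o(1))\Big(\frac{L(1)+2e}3\Big)^{3/2}\le1+o(1).
$$
The average of $h(\theta)+h(\theta+1)$ over $[0,H]$ tends to $2$. Hence there is a sequence $\theta=\theta^{(n)}\in[0,H]$ with $h(\theta)\to1$ and $h(\theta+1)\to1$. Fix it.

At both points, the equality case of AM–GM forces $L(1)\to1$ and $e\to1$. Expanding the square, for $\vartheta\in\{\theta,\theta+1\}$,
$$
\mathbb E_\vartheta(U-\vartheta-M_\vartheta)^2=e^2-2h(\vartheta)+\mathbb E_\vartheta M_\vartheta^2\to0 .
$$
Let $G=N^{-1/2}\sum_{t:I_t=2}\xi_t$. Then $G-\vartheta T(1)=(1-\vartheta^2/N)M_\vartheta$ and $\vartheta^2/N\to0$. Therefore
$$
U-\vartheta-G+\vartheta T(1)\to0\quad\text{in }\mathbb P_\vartheta\text{-probability}. \tag{5}
$$
By (4), both instances of (5) hold under $\mathbb P_\theta$. Subtracting them gives $T(1)\to1$ in probability. Since $T(1)\ge0$ and $\mathbb E_\theta T(1)\to1$, the convergence also holds in $L^1(\mathbb P_\theta)$.

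**Step 2 (few early pulls).** Fix $b>0$. Let $\mathbb P'$ have end time $1$, with $\theta_t=\theta$ for $t\le\tau_0n$ and $\theta_t=\theta+b$ afterwards. Its target is $\psi'=\theta+b(1-\tau_0)+o(1)$. Under $\mathbb P'$,
$$
M'=G-\theta T(1)-b\big(T(1)-T(\tau_0)\big)
$$
is a sum of martingale differences with second moment at most $C$. Transferring the conclusions of Step 1 to $\mathbb P'$ gives
$$
U-\psi'-M'=b\big(\tau_0-T(\tau_0)\big)+o_{\mathbb P'}(1).
$$
By (3), the left side has $L^2$ norm at most $2C$. Chebyshev's inequality yields
$$
\limsup_n\mathbb P'\big(T(\tau_0)>2\tau_0\big)\le\Big(\frac{4C}{b\tau_0}\Big)^2 .
$$
The law of $T(\tau_0)$ is the same under $\mathbb P'$ and $\mathbb P_\theta$, and $b$ is arbitrary. Thus $\mathbb P_\theta(T(\tau_0)>2\tau_0)\to0$. As $T(\tau_0)\le T(1)$ and $T(1)\to1$ in $L^1$, we obtain $\mathbb E_\theta T(\tau_0)\le2\tau_0+o(1)$.

**Step 3 (the noise ends early).** Consider the two environments with end time $\tau_0$ and constant parameters $\theta$ and $\theta+1/(4\sqrt{\tau_0})$. By (4) and Step 2, their divergence is at most $1/4+o(1)$. By Pinsker's inequality, their total variation distance is eventually at most $1/2$. Their targets differ by $\delta=\sqrt{\tau_0}/4+o(1)$.

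Integrating $(U-\psi_0)^2+(U-\psi_1)^2\ge\delta^2/2$ against the minimum of the two laws gives the two-point bound
$$
\max\{e_0,e_1\}\ge\delta/\sqrt8. \tag{6}
$$
With (3), this implies $\sqrt{\tau_0}/12\le C\tau_0^{2/3}/2$, contradicting the choice of $\tau_0$. ∎

## Appendix D. Supplementary Results

### D.1 Proof of Theorem 3

For $w=1$ the factor plays no role, and Thm. 1 applies. In the other cases we run RootBalance with $\alpha=n^{-1/8}$, $\eta=\alpha^3/(4\sqrt n)$ and a different gain $g_t\in[0,2\alpha^{-3}]$. The last two terms in Lemma 2 are then $O(n^{7/8}\log n)=o(n)$. All $o(1)$ terms below are uniform over environments.

Define
$$
B_i(k)=\frac1n\,\mathbb E\sum_t\frac{\mathbb I\{I_t=i\}Y_t}{p_{i,t}^{k+1}},\qquad s_i=\sigma_i+\alpha .
$$
Lemma 1 gives $\varepsilon_i^2\le B_i(1)$ and, for large $n$, $B_i(0)\le s_i^2$. By Hölder's inequality,
$$
B_i(j)\le s_i^{2(1-j/k)}B_i(k)^{j/k}\qquad(0<j<k). \tag{7}
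$$

**The case $w=0$.** Take $g_t=Y_t/p_{I_t,t}^3$. Lemma 2 gives $\sum_iq_iB_i(3)\le\sum_iB_i(2)+o(1)$. Let $B=\max_iB_i(3)$, and let $q$ put as much mass as possible on a maximizing arm. By (7),
$$
(1-K\alpha)B\le B^{2/3}\sum_js_j^{2/3}+o(1),\qquad\text{so}\qquad B^{1/3}\le\sum_j\sigma_j^{2/3}+o(1).
$$
Using (7) again,
$$
\varepsilon_i\le s_i^{2/3}B^{1/6}\le\sigma_i^{2/3}\Big(\sum_j\sigma_j^{2/3}\Big)^{1/2}+o(1).
$$
Up to $o(1)$, these bounds sum to $(\sum_j\sigma_j^{2/3})^{3/2}=\min_\lambda\sum_i\sigma_i/\sqrt{\lambda_i}$, as required.

**Known variances.** Let $\bar c=(1-w)/K$ and take
$$
g_t=wX_t+\frac{\bar c\,Y_t}{2s_{I_t}\,p_{I_t,t}^{3/2}} .
$$
Put $\bar Z_i=B_i(3/2)/s_i$. Lemma 2 gives
$$
w\langle q,\mu\rangle+\frac{\bar c}2\sum_iq_i\bar Z_i\le w\rho+\frac{\bar c}2\sum_i\frac{B_i(1/2)}{s_i}+o(1).
$$
By (7), both $B_i(1/2)/s_i$ and $\varepsilon_i$ are at most $(s_i^2\bar Z_i)^{1/3}$. The AM–GM inequality then gives
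$$
\begin{aligned}
F&\ge w\langle q,\mu\rangle-\frac{\bar c}2\sum_i\Big(3(s_i^2\bar Z_i)^{1/3}-q_i\bar Z_i\Big)-o(1)\\
&\ge w\langle q,\mu\rangle-\bar c\sum_i\frac{s_i}{\sqrt{q_i}}-o(1)\ \ge\ f_w^1(q)-\sqrt\alpha-o(1).
\end{aligned}
$$
Lemma 4 completes the proof. ∎

### D.2 The exponent of $n$

The argument uses a nearly degenerate Bernoulli arm, a device also found in lower bounds for stratified sampling (Carpentier and Munos, 2012).

**Proposition 1.** *Fix $K\ge2$, $w\in(0,1)$ and $\gamma\ge1$. There is $c_0>0$ such that, for large $n$, every learner has $R_n^\gamma\ge c_0n^{-1/4}$ in some stationary environment.*

*Proof.* In $\nu$, arm 1 pays $1$ and the other arms pay $0$. In $\nu'$, arm 2 is instead Bernoulli with mean $\delta=bn^{-3/4}$, where the constant $b$ is chosen below. Let $\bar T$ be the expected number of pulls of arm 2 under $\nu$.

If $\bar T\ge1/(2\delta)$, then in $\nu$ we have $R_n^\gamma\ge w\bar T/n\ge wn^{-1/4}/(2b)$.

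Otherwise, coupling the two runs shows that their total variation distance is at most $\delta\bar T\le1/2$. As in (6), one of the two environments has $\varepsilon_2\ge bn^{-1/4}/\sqrt8$. In both, the allocation $(1-n^{-1/4},n^{-1/4},0,\dots,0)$ has
$$
f_w^\gamma\ge w-\Big(w+\frac{1-w}K\gamma\sqrt b\Big)n^{-1/4}.
$$
Since $\rho\le1$, that environment has
$$
R_n^\gamma\ge\Big[\frac{1-w}K\Big(\frac b{\sqrt8}-\gamma\sqrt b\Big)-w\Big]n^{-1/4}.
$$
The bracket is positive for large $b$. ∎
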